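# Beating Monte Carlo simulation in high dimensions under bounds on the polynomial chaos expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many system analyses are needed to estimate a failure probability of order $p$ when the number of Gaussian uncertain parameters is unrestricted. The response is a black box with given mean-square bounds on the terms of its polynomial chaos expansion. The failure criterion is Lipschitz, and fixed tolerances are allowed in the probability and in the threshold. It is shown that the worst-case cost is smaller than that of Monte Carlo simulation by a power of $p$ if and only if the bounds decay at least geometrically. It is smaller than every power of $1/p$ if and only if they decay faster than geometrically. For polynomial responses of fixed degree $k$ the cost is polynomial in $\log(1/p)$. In contrast, an importance sampling density in $n$ dimensions can require order $n^k$ analyses before it gives any improvement. The upper bounds rest on a reduction that holds for every measurable failure region in every dimension: random pre-samples generate a quadratic surface with $O(\log(1/p))$ variables that reproduces any failure probability of at least $p$, without bias and with bounded coefficient of variation. Only system analyses are counted as cost.

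*Keywords:* Dimension reduction; Importance sampling; Monte Carlo simulation; Polynomial chaos; Reliability

## 1. Introduction

Reliability models with stochastic excitation or spatially varying properties often involve thousands of uncertain parameters. Let $\Theta\in\mathbb R^n$ collect these parameters, with standard Gaussian probability density function $q$, and let $F$ be the failure region. The quantity of interest is

$$P(F)=\int_F q(\theta)\,d\theta .$$

Monte Carlo simulation needs about $1/P(F)$ system analyses, whatever the value of $n$. Sampling instead from an importance sampling density (ISD) $f$ gives a unit coefficient of variation (c.o.v.) $\Delta_{IS}$, where

$$\Delta_{IS}^2=\frac1{P(F)^2}\int_F\frac{q^2}{f}\,d\theta-1. \tag{1}$$

Au and Beck [1] called importance sampling *applicable in high dimensions* when $\Delta_{IS}$ stays bounded as $n\to\infty$. They found that this severely restricts Gaussian ISDs, and argued that ISDs centered at random pre-samples fail. They set aside both efficiency and the cost of learning about $F$. Monte Carlo simulation is itself applicable in their sense, so the remaining question is whether any method stays *better* than it as $n\to\infty$, once all system analyses are counted.

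Later work has clarified why importance sampling degenerates [2–4]. Subset simulation [5] avoids a global ISD, but its accuracy depends on the mixing of Markov chains. Other methods exploit a low-dimensional subspace that governs failure [6,7], or the geometry near a design point [8]. For Lipschitz limit states on a cube, under a level-set condition, the optimal deterministic error after $N$ analyses is of order $N^{-1/(n-1)}$ [9], which deteriorates with $n$. Polynomial chaos surrogates [10] have about $n^k/k!$ coefficients at degree $k$. Dimension-independent deterministic integration in spaces of analytic Hermite series is known when successive parameters have decreasing importance [11].

This paper answers the question for classes of responses defined by bounds on their chaos expansion. All parameters may be equally important, and no design point, convexity or mixing property is assumed. Random pre-samples are used as the coefficients of a surface, on which a surrogate is then built.

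The closest antecedents of this construction lie outside reliability theory. Klartag and Regev [12] used hypercontractivity to show that random linear sections of a sphere sample small sets with small relative error. Ghazi, Kamath and Raghavendra [13] reduced the dimension of Gaussian polynomials by a normalized random linear substitution, preserving correlations up to additive error. Both ideas are used here. The substitution is made quadratic, which brings the number of variables to the optimal order. The lower bound uses the familiar device of hiding a signal in Gaussian noise and bounding the information per query, as in [14].

Section 2 defines the cost and states the main theorem. Section 3 introduces the surface. Sections 4 and 5 prove the lower and upper bounds, and Section 6 gives examples. Two approximation results are proved in the Appendix.

## 2. Definition of cost in high dimensions

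A *system analysis* returns the value of a square-integrable response $Y:\mathbb R^n\to\mathbb R^\ell$ at a chosen point. The failure region at threshold $b$ is

$$F_b=\{\theta:g(Y(\theta))>b\},$$

where $g$ is known and 1-Lipschitz for the Euclidean norm $\|\cdot\|$. For a random vector $U$, write $\|U\|_\nu=(\mathrm E\|U\|^\nu)^{1/\nu}$.

Let $Y=\sum_{j\ge0}Y_j$ be the polynomial chaos expansion, in which $Y_j$ contains the Hermite terms of total degree $j$. For a bounded non-negative sequence $r=(r_j)$, let $\mathcal C(r)$ be the class of responses, with any $n$ and $\ell$, such that

$$\|Y_j(\Theta)\|_2\le r_j\quad\text{for all }j\ge0.$$

Fix $0<\varepsilon\le1/2$ and $\eta>0$. Throughout, $0<p\le1/2$ and $h=\log(1/p)$.

**Definition 1.** The cost $N(p)$ is the least $N$ with the following property. For all $n,\ell,g,b$ there is a procedure, possibly randomized and adaptive, that makes at most $N$ system analyses and, for every $Y\in\mathcal C(r)$ of these dimensions, returns $\tilde P$ satisfying

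$$(1-\varepsilon)P(F_{b+\eta})-\varepsilon p\ \le\ \tilde P\ \le\ (1+\varepsilon)P(F_{b-\eta})+\varepsilon p \tag{2}$$

with probability at least $3/4$.

Thus probabilities down to order $p$ must be found to relative accuracy, up to a shift $\eta$ in the threshold. Define the cost exponent and the decay rate by

$$\alpha=\limsup_{p\to0}\frac{\log(1+N(p))}{h},\qquad \kappa=\limsup_{j\to\infty}r_j^{1/j}\in[0,1].$$

Monte Carlo simulation gives $\alpha\le1$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every bounded sequence $r$,*

$$\kappa^2\ \le\ \alpha\ \le\ \min\{C\kappa^2\log(e/\kappa),\ 1-c(1-\kappa)^4\}, \tag{3}$$

*where the first term in the minimum is zero at $\kappa=0$. In particular,*

$$\alpha=0\iff\kappa=0,\qquad\qquad \alpha<1\iff\kappa<1 .$$

*The following also hold for small $p$, with positive constants $c',C'$ depending on $r,\varepsilon,\eta$.*

1. *If $k\ge1$, $r_k>0$ and $r_j=0$ for $j>k$, then $c'h^{k-1}\le 1+N(p)\le C'h^{2k}$.*
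2. *If $r_j=A\omega^j/\sqrt{j!}$ with $A,\omega>0$, then $c'\sqrt h\le\log N(p)\le C'\sqrt h\,\log h$.*

We use three standard facts [15]. Let $\Theta,\Theta'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0\le\rho\le1$. Then

$$\mathrm E\langle Y_j(\Theta),Y_j(\Theta')\rangle=\rho^j\|Y_j(\Theta)\|_2^2, \tag{4}$$

$$\Pr(\Theta\in F,\ \Theta'\in F)\le P(F)^{2/(1+\rho)}. \tag{5}$$

For a vector $U$ in the $j$-th Gaussian chaos and $\nu\ge2$,

$$\|U\|_\nu\le(\nu-1)^{j/2}\|U\|_2. \tag{6}$$

Inequalities (5) and (6) are forms of Nelson's hypercontractivity theorem. We also use $\binom{u+v}{u}\le[e(1+v/u)]^u$.

## 3. Concept of a random quadratic surface

Draw $m^2$ independent pre-samples $Z_{ij}$ from $q$. For $a$ on the unit sphere $\mathbb S^{m-1}\subset\mathbb R^m$, put

$$X(a)=\sum_{i,j=1}^m a_ia_jZ_{ij},\qquad S_m(F)=\sigma\{a:X(a)\in F\}, \tag{7}$$

where $\sigma$ denotes uniform probability on a sphere. Once the pre-samples are drawn, $S_m(F)$ is the failure probability of a problem with $m$ variables. Forming this problem requires no information about $F$.

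**Proposition 1.** *For every $n$ and every measurable $F\subset\mathbb R^n$, we have $\mathrm E S_m(F)=P(F)$. Among regions of given probability, a half-space maximizes $\operatorname{Var}S_m(F)$. With $\bar P=\max\{P(F),p\}$,*

$$\operatorname{Var}S_m(F)\le\bar P^2\left[(1-4h/m)^{-1/2}-1\right]\qquad(m>4h), \tag{8}$$

$$\operatorname{Var}S_{d+1}(F)\le\bar P^2\,p^{-1}(d/h)^{d/2}\qquad(d\ge2). \tag{9}$$

**Proof.** Each $X(a)$ is standard Gaussian, which gives the mean. The cross-covariance of $X(a)$ and $X(a')$ is $\rho I$ with $\rho=\langle a,a'\rangle^2\ge0$. The second moment of $S_m(F)$ is the probability that both points fail, averaged over independent uniform $a,a'$. By Borell's theorem [16], half-spaces maximize this joint probability for each $\rho\ge0$.

Put $z=2\rho/(1+\rho)\in[0,1]$. By (5), the variance is at most $\mathrm E[P(F)^{2-z}-P(F)^2]$. The function $x^{2-z}-x^2$ is non-decreasing on $[0,1/2]$, because $2^{-z}\le1-z/2$. Treating $P(F)\le p$ and $P(F)>p$ separately, we obtain

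$$\operatorname{Var}S_m(F)\le\bar P^2\,(\mathrm E e^{hz}-1).$$

For (8), use $z\le2\rho$ and

$$\mathrm E\rho^j=\frac{(2j-1)!!}{m(m+2)\cdots(m+2j-2)}\le\frac{(2j-1)!!}{m^j}.$$

Summing the exponential series gives $\mathrm Ee^{2h\rho}\le(1-4h/m)^{-1/2}$.

For (9), use $z\le1-(1-\rho)/2$. When $m=d+1$, the variable $1-\rho$ has the Beta$(d/2,1/2)$ law. This is stochastically larger than Beta$(d/2,1)$, since the ratio of the densities increases. Hence

$$\mathrm Ee^{-h(1-\rho)/2}\le\Gamma(1+d/2)(2/h)^{d/2}\le(d/h)^{d/2}.\qquad\square$$

For example, if $P(F)\ge10^{-4}$, then $m=74$ gives a c.o.v. below $0.65$ for every system and every $n$.

The constant 4 in (8) cannot be lowered for this surface. Take a half-space of probability $p\to0$, and let $m/h\to\vartheta\in(0,4)$. At a fixed correlation $x\in(0,1)$, the joint failure probability is $p^{2/(1+x)+o(1)}$, and it increases with $x$. Also $\Pr(\rho\ge x)=(1-x)^{m/2}e^{o(h)}$. Therefore

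$$p^{-2}\,\mathrm ES_m(F)^2\ge\exp\left\{h\left[\frac{2x}{1+x}+\frac\vartheta2\log(1-x)+o(1)\right]\right\},$$

which diverges when $x$ is chosen small enough.

## 4. Basic obstructions in high dimensions

Fix $k\ge1$. The homogeneous harmonic polynomials of degree $k$ on $\mathbb R^n$ form a space of dimension $M\sim n^k/k!$, on which the orthogonal group acts irreducibly [17]. They belong to the $k$-th chaos, being eigenfunctions of $\nabla^2-\theta\cdot\nabla$ with eigenvalue $-k$.

Let $v(\theta)\in\mathbb R^M$ list an $L^2(q)$-orthonormal basis of this space, divided by $\sqrt M$. Then

$$\mathrm E\,v(\Theta)v(\Theta)^T=I/M,\qquad \|v(\theta)\|^2=\|\theta\|^{2k}/\mathrm E\|\Theta\|^{2k}. \tag{10}$$

The second identity follows from rotation invariance and homogeneity. It shows that $\|v(\Theta)\|\to1$ in probability as $n\to\infty$. For $\tau>0$, consider the random scalar response

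$$W(\theta)=\tau\langle\xi,v(\theta)\rangle,\qquad \xi\sim\mathcal N(0,I_M).$$

Suppose a procedure makes $N<M$ analyses, and condition on its internal randomness. Apply Gram–Schmidt to the vectors $v(\theta)$ at the queried points, adding a new direction whenever a query is redundant. This can only add information. The data become $\langle\xi,e_1\rangle,\dots,\langle\xi,e_N\rangle$, where the $e_i$ are orthonormal and each depends only on earlier data.

These coordinates are independent standard Gaussians. If $\Pi$ is the projection onto the span of the $e_i$, the conditional law of $\xi$ given the data is $\mathcal N(\Pi\xi,I-\Pi)$, and $\mathrm E\|\Pi\xi\|^2=N$.

### 4.1. ISD constructed from system analyses

**Proposition 2.** *Fix $k,p,\tau$, and let $F=\{W>\tau\Phi^{-1}(1-p)\}$, where $\Phi$ is the standard Gaussian distribution function. Suppose an ISD $f$ on $\mathbb R^n$, of any functional form, is determined from $N=o(n^k)$ adaptive analyses of $W$. As $n\to\infty$, $P(F)\to p$ in probability and, for every $\delta>0$,*

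$$\Pr\left(\Delta_{IS}^2\ge\frac{1-p}{p}-\delta\right)\to1 .$$

The value $(1-p)/p$ is that of Monte Carlo simulation.

**Proof.** Let $\Theta,\Theta'$ be fresh independent samples from $q$. Given these and the data, $(W(\Theta),W(\Theta'))/\tau$ is Gaussian. By (10),

$$\mathrm E\langle\Pi\xi,v(\Theta)\rangle^2=\mathrm E\|\Pi v(\Theta)\|^2=\frac NM,\qquad \mathrm E\langle v(\Theta),(I-\Pi)v(\Theta')\rangle^2\le\frac1M .$$

So its mean tends to zero and its covariance to the identity, in probability. It follows that the conditional expectation of $(\mathbb I_F(\Theta)-p)(\mathbb I_F(\Theta')-p)$ tends to zero in $L^1$. Hence, for any function $\varphi$ with values in $[0,2]$ that is determined by the data,

$$\mathrm E\left[\int\varphi\,(\mathbb I_F-p)\,q\,d\theta\right]^2\to0 .$$

Taking $\varphi=1$ gives $P(F)\to p$. Now take $\varphi=\max\{2-f/q,0\}$. Then $q/f\ge\varphi$ and $\int\varphi q\ge1$, so $\int_Fq^2/f\ge\int_F\varphi q\ge p-o(1)$ in probability. Substitution in (1) completes the proof. $\square$

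### 4.2. Arbitrary procedures

**Proposition 3.** *Let $p\le1/100$, $t=\log(1/(21p))$, $k\ge1$ and $\tau=\min\{r_k/3,\ \eta/(2\sqrt h)\}$. Then*

$$1+N(p)\ \ge\ \frac{\tau^2}{50\eta^2}\,\frac{t^k}{k!}. \tag{11}$$

**Proof.** Take $\ell=1$, $g(y)=y$ and $b=2\eta$. For orthonormal $u_1,u_2\in\mathbb R^n$, put $\zeta=\langle u_1,\theta\rangle+\mathrm i\langle u_2,\theta\rangle$ and

$$\Psi(\theta)=8\eta\,(2t)^{-k/2}\operatorname{Re}\zeta^k .$$

This is a homogeneous harmonic polynomial of degree $k$. Under $q$, the variable $|\zeta|^2/2$ is standard exponential, and $\arg\zeta$ is uniform and independent of it. Thus

$$P(\Psi\ge4\eta)\ge e^{-t}/3=7p,\qquad \|\Psi\|_2^2=32\eta^2k!/t^k .$$

The right side of (11) equals $0.64\,\tau^2/\|\Psi\|_2^2$, so we may assume $\|\Psi\|_2\le\tau$.

As $n\to\infty$, the $L^2(q)$ norm of $W$ tends to $\tau$ in probability, and

$$\mathrm E_\xi P(|W|\ge\eta)\to2\Phi(-\eta/\tau)\le p^2 .$$

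For large $n$, Markov's inequality therefore shows that, with probability at least $0.95$ over $\xi$, this norm is at most $2\tau$ and $P(|W|\ge\eta)\le p$. On this event both $W$ and $W+\Psi$ belong to $\mathcal C(r)$. Moreover, (2) forces $\tilde P\le2p$ for $W$ and $\tilde P\ge2.5p$ for $W+\Psi$.

Consequently, a valid procedure with $N$ analyses reports $\tilde P>2p$ with probability at most $0.3$ for $W$ and at least $0.7$ for $W+\Psi$. By Pinsker's inequality, the relative entropy between the two laws of the data is at least $2(0.4)^2=0.32$.

Write $\Psi=\tau\langle w,v\rangle$, so that $\|w\|^2=M\|\Psi\|_2^2/\tau^2$. Adding $\Psi$ shifts the conditional mean of the $i$-th observed coordinate by $\langle w,e_i\rangle$. By the chain rule the relative entropy is $\frac12\mathrm E\|\Pi w\|^2$. Here the expectation is taken for the response $W$, under which the law of $\Pi$ does not depend on $u_1,u_2$.

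Now average over uniformly random $(u_1,u_2)$. Irreducibility makes the average of $ww^T$ equal to $\|w\|^2I/M$. Hence $0.32\le N\|\Psi\|_2^2/(2\tau^2)$, which gives (11). $\square$

**Proof of the lower bounds in Theorem 1.** Suppose $\kappa>0$. Let $k\to\infty$ along a sequence with $r_k^{1/k}\to\kappa$, and choose $p$ so that $t=k/\kappa^2$. Then

$$\tau^2=\kappa^{2k}e^{o(k)},\qquad t^k/k!=(e/\kappa^2)^ke^{o(k)} .$$

So $1+N(p)\ge e^{k+o(k)}=p^{-\kappa^2+o(1)}$, and $\alpha\ge\kappa^2$.

For statement 1, keep $k$ fixed in (11). For statement 2, take $k=\lfloor\omega\sqrt t\rfloor$. For small $p$ we then have $\tau=r_k/3$, and the right side of (11) is at least a constant times $(k^k/k!)^2=e^{2k-o(k)}$. $\square$

The same bound shows that the number of variables in (8) has the best possible order.

**Corollary 1.** *Fix an integer $\Lambda\ge1$. Suppose that for every $n$ there is a random polynomial map $\mathbb R^d\to\mathbb R^n$ of degree at most $\Lambda$, together with a probability measure on $\mathbb R^d$, both chosen without reference to $F$. Suppose that, for every $F$, the measure of the preimage of $F$ is within $(P(F)+p)/2$ of $P(F)$ with probability at least $3/4$. Then $d\ge c_\Lambda h$ for small $p$, where $c_\Lambda>0$.*

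**Proof.** Take $k=\lfloor t\rfloor$, $\eta=1$ and $\varepsilon=1/2$, with $r_k=1$ and all other $r_j=0$. A response composed with the map is a polynomial of degree at most $\Lambda k$ in $d$ variables. It is therefore determined by $\binom{d+\Lambda k}{d}$ analyses. By (11), this number is at least $e^{h-o(h)}$. It is also at most $[e(1+\Lambda h/d)]^d$, so $d/h$ is bounded away from zero. $\square$

## 5. Analysis of cost in high dimensions

From now on, $m=\lceil8h\rceil$ and $J=\lceil100/\varepsilon^2\rceil$. The bracket in (8) is then at most $\sqrt2-1$. Write

$$G(a)=Y(X(a)),\qquad G_{\le k}(a)=\sum_{j\le k}Y_j(X(a)).$$

Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $2k$ restricted to the sphere under consideration. The same symbol is used for vectors of such polynomials. On $\mathbb S^{m-1}$ the scalar space has dimension

$$D(m,k)=\binom{m+2k-1}{2k}.$$

Multiplication by powers of $\|a\|^2$ shows that $\mathcal P_k$ contains all even polynomials of lower degree. In particular, $G_{\le k}\in\mathcal P_k$.

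Every procedure below averages $J$ independent runs. Each run is associated with a random measure $S$ such that, for all $F$,

$$\mathrm ES(F)=P(F),\qquad\operatorname{Var}S(F)\le\sqrt2\,\bar P^2. \tag{12}$$

The run reports the fraction $\tilde S$ of its surface on which a surrogate for $G$ fails. Let $E$ be the fraction on which the surrogate is in error by more than $\eta$. Since $g$ is 1-Lipschitz,

$$S(F_{b+\eta})-E\le\tilde S\le S(F_{b-\eta})+E .$$

By Chebyshev's inequality, the average of $S(F)$ over the runs is within $\varepsilon\bar P/2$ of $P(F)$, except with probability $0.06$. Apply this to $F_{b+\eta}$ and $F_{b-\eta}$. It follows that the average of $\tilde S$ satisfies (2) with probability at least $0.78$, provided that

$$\Pr(\text{the average of }E\text{ exceeds }\varepsilon p/2)\le0.1 . \tag{13}$$

### 5.1. Polynomial responses

Choose $D(m,k)$ nodes that maximize the absolute determinant of the evaluation matrix of a basis of $\mathcal P_k$. Interpolation at these nodes is unique. By Cramer's rule, each Lagrange function is bounded by 1 in absolute value on the sphere.

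If $Y$ has degree at most $k$, analyses at the images of these nodes determine $G$ exactly, so $E=0$. This proves the following result, and with it the upper bound in statement 1 of Theorem 1.

**Proposition 4.** *Let $Y$ be any polynomial response of degree at most $k$, and let $g$ be any measurable criterion. Then $J\,D(m,k)$ non-adaptive analyses give an unbiased estimate of $P(F_b)$ that satisfies (2) with $\eta=0$, with probability at least $3/4$.*

This applies to the responses of Proposition 2. Their optimal ISD on the surface is found exactly at a cost independent of $n$, although no useful ISD on $\mathbb R^n$ can be found at such a cost.

### 5.2. Rapidly converging expansions

The next proposition is proved in the Appendix.

**Proposition 5.** *Let $\nu\ge2$ and $x_j=(\nu-1)^{j/2}r_j$, and suppose $\Sigma=\sum_jx_j<\infty$. For all integers $k,N\ge1$ there is a rule that forms $\hat G\in\mathcal P_k$ from the values of $G$ at $N$ fixed nodes, such that for every $Y\in\mathcal C(r)$ and every $a$,*

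$$\|G(a)-\hat G(a)\|_\nu\le\sum_{j>k}x_j+\frac{D(m,k)}{\sqrt N}\,\Sigma . \tag{14}$$

*The norm is taken over the pre-samples.*

Choose $k$ and $N$ so that each term on the right of (14) is at most $\eta p^{2/\nu}/2$. Markov's inequality gives $\mathrm E[E]\le p^2$, so (13) holds for $p\le\varepsilon/20$. For such $p$,

$$\sum_{j>k}x_j\le\frac\eta2\,p^{2/\nu}\quad\Longrightarrow\quad N(p)\le J\left[1+\left(\frac{2\Sigma D(m,k)}\eta\right)^2p^{-4/\nu}\right]. \tag{15}$$

Suppose $\kappa<\kappa_1\le1/3$, so that $r_j\le A\kappa_1^j$ for some $A$. With $\nu=1/(4\kappa_1^2)$ we have $x_j\le A2^{-j}$. Since $12\log2>8$, the choice $k=\lceil12\kappa_1^2h\rceil$ meets the condition in (15) for small $p$. Therefore

$$\alpha\le48\kappa_1^2\log\left(e+\frac{e}{3\kappa_1^2}\right)+16\kappa_1^2 .$$

Letting $\kappa_1\downarrow\kappa$ proves the first upper bound in (3) for $\kappa<1/3$. For $\kappa\ge1/3$ it follows from $\alpha\le1$.

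If $r_j=A\omega^j/\sqrt{j!}$, take $\nu=\sqrt h$. The Cauchy–Schwarz inequality gives $\sum_j2^jx_j\le\sqrt2Ae^{4\omega^2\nu}$. So (15) applies with $k$ a sufficiently large multiple of $\sqrt h$, and $\log D(m,k)=O(\sqrt h\log h)$. This proves the upper bound in statement 2.

### 5.3. Expansions with any geometric rate

When $\kappa$ is close to 1, the bound (15) no longer improves on Monte Carlo simulation. We then use a cheap surrogate, test it on many low-dimensional spheres, and replace it only where the test fails. The test relies on the following result, also proved in the Appendix.

**Proposition 6.** *Let $U\in\mathcal P_K$ on $\mathbb S^d$, with $d\ge2$, and let $0<s\le1/2$. If $0<\mu<e^{-3Ks}\max\|U\|$, then*

$$\sigma\{\|U\|>\mu\}\ge s^d/(2d).$$

A sphere can thus be tested with about $s^{-d}$ analyses. By (9), it is worth $(h/d)^{d/2}$ independent samples. The second number is the larger one when $d$ is a sufficiently small multiple of $h$.

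**Proposition 7.** *If $\kappa<1$, then $\alpha\le1-c(1-\kappa)^4$ for an absolute constant $c>0$.*

**Proof.** Put $\lambda=(1-\kappa)/2$. Since $e^{-\lambda}>\kappa$, we have $r_j=O(e^{-\lambda j})$. Below, $p\to0$, and implied constants depend only on $r,\varepsilon,\eta$.

*Parameters.* Set

$$\gamma=\lambda/100,\qquad s=\lambda^2/2000,\qquad \delta=c_1\lambda^4 .$$

The absolute constant $c_1>0$ is chosen so small that, for all $\lambda\in(0,1/2]$,

$$\sqrt\delta\le s/e,\qquad \delta\log\left(e+\frac{6e}{\lambda\delta}\right)<\frac\gamma2 . \tag{16}$$

Further, set

$$k=\lceil h/100\rceil,\qquad K=\lceil3h/\lambda\rceil,\qquad d=\lfloor\delta h\rfloor,$$

$$T=\lceil p^{-1}(d/h)^{d/2}\rceil,\qquad L=\lceil4hd\,s^{-d}\rceil,\qquad u=p^{\gamma/2}.$$

We have $p\le(d/h)^{d/2}\le1$. Together with (16), this gives, for small $p$,

$$TL\le p^{-1+\delta-o(1)},\qquad D(d+1,K)\le p^{-\gamma/2}. \tag{17}$$

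Also, uniformly in $a$,

$$\|G(a)-G_{\le K}(a)\|_2=O(p^3). \tag{18}$$

*One run.*

1. Draw the surface (7). Form $\hat G\in\mathcal P_k$ by Proposition 5, with $\nu=2$ and $\lceil D(m,k)^2p^{-2\gamma}\rceil$ nodes.
2. Draw independent uniformly random linear isometries $V_1,\dots,V_T:\mathbb R^{d+1}\to\mathbb R^m$. On each sphere $V_i\mathbb S^d$, evaluate $G$ at $L$ independent uniform test points. Flag the sphere if $\|G-\hat G\|>u$ at any of them.
3. On an unflagged sphere, use $\hat G$ as the surrogate. On a flagged sphere, use the interpolant of $G\circ V_i$ in $\mathcal P_K$, with nodes on $\mathbb S^d$ chosen as in Section 5.1.
4. Report the failure fraction of the surrogates, averaged over the $T$ spheres.

*Cost.* Since $\log D(m,k)\le(0.02+o(1))h\log(401e)$, step 1 costs at most $p^{-1/2}$ for small $p$. Step 2 costs $TL$.

By (14), $\|G(a)-\hat G(a)\|_2=O(p^\gamma)$ uniformly in $a$. The test points are independent of the pre-samples, so each raises a flag with probability $O(p^{2\gamma}/u^2)=O(p^\gamma)$. By (17), step 3 has expected cost $O(TLp^{\gamma/2})$. We abandon the run if this cost would exceed $TL$, which has probability $o(1)$. The cost of all $J$ runs is then at most

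$$J(p^{-1/2}+2TL)\le p^{-1+\delta-o(1)} .$$

*Sampling error.* The random measure of the run is

$$S(F)=\frac1T\sum_{i=1}^T\sigma\{y:X(V_iy)\in F\},$$

which has mean $P(F)$. Isometries preserve scalar products, so each summand has the variance of $S_{d+1}(F)$. For $i\ne i'$, the points $V_iy$ and $V_{i'}y'$ are independent and uniform on $\mathbb S^{m-1}$. The covariance of distinct summands is therefore $\operatorname{Var}S_m(F)$. By (8), (9) and the choice of $T$,

$$\operatorname{Var}S(F)\le(\sqrt2-1)\bar P^2+\bar P^2 ,$$

which is (12).

*Surrogate error.* Each of the following three events has probability $o(1)$.

(a) At some test point, $\|G-G_{\le K}\|>u$. By (18), the probability is $O(TLp^{6-\gamma})$.

(b) On some sphere, flagged or not, the interpolant of step 3 differs somewhere from $G_{\le K}$ by more than $\eta/2$. The interpolation reproduces $G_{\le K}$, and its Lagrange functions are bounded by 1. The difference is thus at most the sum of $\|G-G_{\le K}\|$ over the nodes. By (17) and (18), the probability is $O(Tp^{3-\gamma/2})$.

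(c) On some sphere, $\max\|G_{\le K}-\hat G\|>\eta/2$, but $\|G_{\le K}-\hat G\|\le2u$ at all its test points. To bound this, condition on the surface and on $V_i$. The function $(G_{\le K}-\hat G)\circ V_i$ belongs to $\mathcal P_K$. Since $9s/\lambda<\gamma/2$, we have $2u<e^{-3Ks}\eta/2$ for small $p$. By Proposition 6, all $L$ points miss the set where the norm exceeds $2u$ with probability at most $\exp(-Ls^d/(2d))\le p^2$. The event therefore has probability at most $Tp^2$.

Suppose none of these events occurs. On a flagged sphere, the surrogate is uniformly within $\eta/2$ of $G_{\le K}$, because (b) is excluded. On an unflagged sphere, excluding (a) gives $\|G_{\le K}-\hat G\|\le2u$ at all test points. Excluding (c) then gives the same uniform bound.

Thus $E$ is at most the fraction of the spheres on which $\|G-G_{\le K}\|>\eta/2$. By (18), this fraction has mean $O(p^6)$. Since $J$ is fixed, (13) holds for small $p$, and the procedure succeeds with probability at least $0.78-o(1)$. Hence $\alpha\le1-\delta$. $\square$

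This completes the proof of Theorem 1.

## 6. Illustrative examples

### 6.1. Example 1

Consider a first-excursion problem for a linear structure under parametric white noise excitation of duration $T_d$. With $\Delta t=T_d/n$ and a given initial state $x_0$, let

$$x_{i+1}=\left(I+B_0\Delta t+B_1\sqrt{\Delta t}\,\Theta_{i+1}\right)x_i .$$

Additive forcing by the same noise is included by appending a constant component to the state. The $j$-th chaos term of $x_i$ is a sum of at most $\binom nj$ orthogonal monomials. Its mean square is therefore at most

$$e^{2\|B_0\|T_d}\,\|x_0\|^2\,(\|B_1\|^2T_d)^j/j!\,.$$

Let $\dot y_i$ be a velocity component of $x_i$, and take $Y=T_dn^{-1/2}(\dot y_0,\dots,\dot y_{n-1})$. By the Cauchy–Schwarz inequality, the peak displacement $\max_i|y_0+\Delta t\sum_{l<i}\dot y_l|$ is a 1-Lipschitz function of $Y$. Statement 2 of Theorem 1 applies with $\omega=\|B_1\|\sqrt{T_d}$. For a fixed structure and duration, $\exp(O(\sqrt h\log h))$ analyses therefore achieve (2), however small the time step.

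### 6.2. Example 2

The deflections of a statically determinate truss with correlated lognormal member flexibilities have the form

$$Y(\theta)=\sum_i c_i\exp\left(\langle w_i,\theta\rangle-\tfrac12\|w_i\|^2\right).$$

If $\sum_i\|c_i\|\le A$ and $\|w_i\|\le\omega$, the Hermite generating function gives $\|Y_j\|_2\le A\omega^j/\sqrt{j!}$. The same cost bound holds for the largest deflection, uniformly in the number of members and in their correlations.

## 7. Conclusions

For classes of black-box responses defined by bounds on their chaos expansion, the rate $\kappa$ decides whether Monte Carlo simulation can be beaten uniformly in the dimension, at the accuracy (2). If $\kappa=1$, no procedure improves its exponent, and this includes subset simulation and adaptive importance sampling. If $0<\kappa<1$, the exponent lies strictly between 0 and 1. If $\kappa=0$, the cost is smaller than every power of $1/p$.

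These gains cannot be obtained by constructing a single ISD on the original parameter space. They come from the reduction to $O(\log(1/p))$ variables, which needs no assumption on the failure region.

Three limitations remain. The exact value of $\alpha$ for $0<\kappa<1$ has not been determined, nor has the exact power of $h$ for polynomial responses. Arithmetic on the surrogates is not counted and may be large. Finally, the constants have not been optimized, so the cost bounds describe the limit $p\to0$ and do not establish a saving at the probability levels usual in design.

## Appendix

**Proof of Proposition 5.** Write $D=D(m,k)$. Let $H(a,a')$ be the kernel of the orthogonal projection $\mathcal H$ of $L^2(\sigma)$ onto $\mathcal P_k$. Rotation invariance gives

$$\int H(a,a')^2\,d\sigma(a')=H(a,a)=D .$$

Hence $\max\|U\|^2\le D\int\|U\|^2d\sigma$ for $U\in\mathcal P_k$. For nodes $a_1,\dots,a_N$, define

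$$\mathcal IU(a)=\frac1N\sum_{i=1}^NH(a,a_i)U(a_i),\qquad\hat G=\mathcal IG .$$

Let $\phi_j(a)=a^{\otimes2j}$, so that $\langle\phi_j(a),\phi_j(a')\rangle=\langle a,a'\rangle^{2j}$. The function $\phi_j-\mathcal H\phi_j$ vanishes for $j\le k$. For $j>k$, its norm is constant on the sphere by rotation invariance. That constant equals its $L^2(\sigma)$ norm, which is at most 1.

If the nodes are independent and uniform, then $\mathcal I\phi_j(a)$ has mean $\mathcal H\phi_j(a)$ and mean-square error at most $D/N$. The error belongs to $\mathcal P_k$, so

$$\mathrm E\max\|\mathcal I\phi_j-\mathcal H\phi_j\|\le D/\sqrt N .$$

Multiply by $x_j$ and sum over $j$. Some fixed choice of nodes does at least as well as the average. For that choice and every $a$,

$$\sum_jx_j\|\phi_j(a)-\mathcal I\phi_j(a)\|\le\sum_{j>k}x_j+\frac{D}{\sqrt N}\,\Sigma .$$

Now put $G_j=Y_j\circ X$. The vector $G_j(a)-\mathcal IG_j(a)$ lies in the $j$-th chaos of the pre-samples. Expanding its squared norm and using (4) gives

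$$\|G_j(a)-\mathcal IG_j(a)\|_2=\|Y_j(\Theta)\|_2\,\|\phi_j(a)-\mathcal I\phi_j(a)\| .$$

Applying (6) and summing over $j$ proves (14). $\square$

**Proof of Proposition 6.** The Remez inequality [18, Section 5.1] states the following. If a real polynomial $Q$ of degree at most $K$ satisfies $|Q|\le\mu$ on a subset of $[0,1]$ of length at least $1-s^2$, then

$$\max_{[0,1]}|Q|\le\mu\,\mathsf T_K\!\left(\frac{1+s^2}{1-s^2}\right),$$

where $\mathsf T_K$ is the Chebyshev polynomial. For $s\le1/2$, the right side is at most $\mu[(1+s)/(1-s)]^K\le\mu e^{3Ks}$.

Let $\|U\|$ be maximal at $y_0$, and put $w=U(y_0)/\|U(y_0)\|$. For a unit vector $z\perp y_0$, define

$$Q_z(x)=\tfrac12\left\langle w,\ U(\sqrt{1-x}\,y_0+\sqrt x\,z)+U(\sqrt{1-x}\,y_0-\sqrt x\,z)\right\rangle .$$

Because $U$ is homogeneous of degree $2K$, the function $Q_z$ is a polynomial of degree at most $K$. Also $Q_z(0)=\max\|U\|>\mu e^{3Ks}$. So the set $A_z=\{x\in[0,1]:|Q_z(x)|>\mu\}$ has length greater than $s^2$. For $x\in A_z$, at least one of the two points in the definition of $Q_z$ has $\|U\|>\mu$.

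Up to an overall sign, which does not affect $U$, a uniform point on $\mathbb S^d$ is $\sqrt{1-x}\,y_0+\sqrt x\,z$. Here $z$ is uniform, and $x$ is an independent Beta$(d/2,1/2)$ variable. For $d\ge2$ the density of $x$ is at least the non-decreasing function $x^{d/2-1}/2$. Therefore

$$\sigma\{\|U\|>\mu\}\ge\frac12\int_0^{s^2}\frac{x^{d/2-1}}2\,dx=\frac{s^d}{2d}.\qquad\square$$
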